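\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{\bf No Fixed Prior Gives a Consistent Closed-form Bayes Factor\\ for the One-way Random Effects Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all priors for the ratio of variance components that do not depend on the number of units and give a closed-form Bayes factor in the balanced one-way random effects model. A closed form is a single formula made of arithmetic operations, powers, exponentials, logarithms and non-oscillating special functions with fixed parameters, such as the normal distribution function. Its constants may depend on the design in any way. Without any regularity assumption on the prior, we prove that such a formula exists if and only if the prior is supported on finitely many points. Every such Bayes factor therefore has an inconsistency region as the number of units grows, and suffers from the information paradox. The same classification holds for mixtures of $g$-priors in linear regression.
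\end{abstract}

\section{Introduction}\label{sec1}

Suppose that $r\ge2$ measurements are taken on each of $p\ge2$ units, and that
\begin{equation}\label{model}
Y_{ij}=\mu+a_i+\varepsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r,
\end{equation}
with independent $a_i\sim N(0,\sigma_a^2)$ and $\varepsilon_{ij}\sim N(0,\sigma^2)$. Put $n=pr$ and $\tau=\sigma_a^2/\sigma^2$. To decide whether the units differ, one compares
\[
M_0:\ \tau=0\qquad\mbox{with}\qquad M_1:\ \tau>0
\]
through the Bayes factor $BF_{10}$, the ratio of the marginal densities of the data under $M_1$ and $M_0$. It is called consistent if it tends in probability to $0$ under $M_0$ and to $\infty$ for every $\tau>0$. The sample may grow through $r$ alone (Scenario 1), through $p$ alone (Scenario 2), or through both (Scenario 3).

The literature offers two kinds of Bayes factors for this problem. Those of Westfall and G\"onen (1996), Garc\'ia-Donato and Sun (2007) and Kang, Wang and Lu (2015) are consistent, but are expressed as integrals. Wang and Sun (2013), following Maruyama (2009), removed the integral by means of a Pearson type VI prior that changes with the design. They obtained
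\begin{equation}\label{WS}
BF_{10}=\frac{\Gamma(p/2+\alpha+1/2)\,\Gamma((n-p)/2)}{\Gamma((n-1)/2)\,\Gamma(\alpha+1)}\Bigl(\frac{W_E}{W_T}\Bigr)^{\alpha+1-(n-p)/2},
\end{equation}
where $W_E$ and $W_T$ are the within-unit and total sums of squares and $\alpha$ is a hyperparameter. This Bayes factor is consistent in Scenarios 1 and 3. In Scenario 2 it selects the wrong model whenever
\[
0<\tau<h(r)=r^{1/(r-1)}-1 .
\]
Related formulas appear in Maruyama and George (2011), Wang and Sun (2012) and Wang and Maruyama (2016), and Faulkenberry (2021) uses (\ref{WS}) to compute evidence from published $F$ statistics. For inconsistency regions of other Bayes factors, see Berger, Ghosh and Mukhopadhyay (2003) and Moreno, Gir\'on and Casella (2010).

Wang and Sun (2013, Section 5) record two suggestions of a referee. One is that the inconsistency region is the cost of having a closed form. The other is that it may vanish if the prior does not depend on the sample size. This raises a basic question: can one fixed prior give a Bayes factor that is both explicit and consistent? Fixed priors matter because beliefs about $\tau$ should not depend on how many units will be sampled, and because they allow the evidence to be updated by Bayes' rule as units arrive.

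In this paper we prove that the answer is no. A prior that does not depend on $p$ gives a closed form only in the trivial case in which it has finite support. The result covers every probability measure on $(0,\infty)$, including singular ones, and a much larger class of formulas than those used so far.

To our knowledge, earlier statistical work on this problem evaluates the integral for particular priors and contains no impossibility result of this kind. The closest mathematical result that we know is the theorem of Johnson, Reinhart and Rubel (1995) that the incomplete gamma function satisfies no algebraic differential equation in its parameter. Arreche (2013) extended it to a class of second-order linear equations. Those results start from a known linear differential equation. An arbitrary prior supplies none, so its regularity has to be deduced from the existence of the formula.

Section \ref{sec2} defines closed forms and classifies the priors that have one. Section \ref{sec3} draws the consequences for consistency, and Section \ref{sec4} tabulates the inconsistency regions. Section \ref{sec5} discusses the scope of the results. The lemmas and proofs are in the Appendix.

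\section{Bayes factor}\label{sec2}

Give $(\mu,\sigma^2)$ the usual prior density $1/\sigma^2$ under both models. Under $M_1$, let $t=r\tau$ be independent of $(\mu,\sigma^2)$, with an arbitrary probability distribution $\pi$ on $(0,\infty)$. Integrating out $(\mu,\sigma^2)$ gives $BF_{10}=B_p(W_E/W_T)$, where
\begin{equation}\label{BF}
B_p(x)=\int(1+t)^{d_2/2}(1+tx)^{-(d_1+d_2)/2}\,\pi(dt),\qquad 0<x<1,
\end{equation}
with $d_1=p-1$ and $d_2=n-p$ (Garc\'ia-Donato and Sun, 2007). We keep $r$ fixed, so $\pi$ is free to depend on $r$.

We must first say which functions a formula may use. Let $\R_{\rm an}$ be the real field together with all real-analytic functions restricted to compact boxes. A set or function is called \emph{tame} if it is definable in the Pfaffian closure of $\R_{\rm an}$. This structure is o-minimal (van den Dries, 1986; Speissegger, 1999), which means that every tame subset of $\R$ is a finite union of points and intervals. Tame functions include the semialgebraic and restricted analytic ones. They are closed under arithmetic, composition, inversion and taking antiderivatives of continuous functions of one variable.

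\begin{definition}
A \emph{special function} is a tame real-analytic function, defined on a finite union of open intervals, that satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients.
\end{definition}

Examples are $1/u$, $|u|$, $\operatorname{sign}u$, $e^u$, $\log u$, $\arctan u$, algebraic functions, the normal distribution function, the exponential integral, the dilogarithm, and incomplete gamma and beta functions with fixed parameters. Trigonometric functions, and Bessel and hypergeometric functions with fixed parameters, qualify on any bounded interval on whose closure they are analytic.

\begin{definition}\label{def2}
A \emph{formula} $\Psi(x;c)$, with $c\in\R^d$, is a real polynomial in $x,c,f_1,\dots,f_L$. Here $f_i=h_i(u_i)$, each $h_i$ is a special function, and $u_i$ is a real polynomial in $x,c,f_1,\dots,f_{i-1}$. The Bayes factor has a \emph{closed form} on a set $\cP$ of integers if there are one formula $\Psi$ and vectors $c(p)$ such that, for every $p\in\cP$,
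\[
B_p(x)=\Psi(x;c(p))\quad\mbox{for all but finitely many }x\in(0,1).
\]
\end{definition}

Nothing is required of the map $p\mapsto c(p)$. Gamma functions of the design are thus allowed, as are powers $u^{c}=\exp(c\log u)$ with design-dependent exponents and definitions by cases. In particular, (\ref{WS}) is a closed form. Sums whose length grows with $p$ are not allowed. Neither are hypergeometric functions whose parameters move with $p$. As in Wang and Sun (2013), we regard these as names for the integral (\ref{BF}).

We state the main result for degrees of freedom of the more general form
\begin{equation}\label{df}
d_1=r_1p+\delta_1>0,\qquad d_2=r_2p+\delta_2>0,
\end{equation}
where $r_1,r_2$ are positive integers and $\delta_1,\delta_2$ are real. Model (\ref{model}) has $(r_1,r_2,\delta_1,\delta_2)=(1,r-1,-1,0)$.

\begin{theorem}\label{thm1}
Let $\pi$ be any probability measure on $(0,\infty)$ that does not depend on $p$. Let $\cP$ be a set of positive integers on which (\ref{df}) holds, with $\sum_{p\in\cP}1/p=\infty$. Then the Bayes factor (\ref{BF}) has a closed form on $\cP$ if and only if $\pi$ is supported on finitely many points.
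\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

So no fixed prior with a density has a closed form, even for a single value of $r$ and even if only odd $p$, say, are considered. This applies to the prior of Westfall and G\"onen (1996), to the inverse gamma prior of Rouder et al.\ (2012), to every Pearson type VI prior with fixed hyperparameters, and to half-Cauchy priors for $\sqrt\tau$.

The general form (\ref{df}) covers several other problems. A test of the block variance in a randomized block design has $d_1=p-1$ and $d_2=(p-1)(r-1)$. A common inverse gamma prior for $\sigma^2$ in (\ref{model}) only shifts $d_2$ and adds a constant to $W_E$ and $W_T$. In a regression on $k$ predictors, a mixture of $g$-priors gives (\ref{BF}) with $t=g$, $x=1-R^2$, $d_1=k$ and $d_2=n-k-1$ (Liang et al., 2008). Taking $d_1=d_2=p$ shows that a fixed prior for $g$ has a closed form valid for all $(n,k)$ only if its support is finite.

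For each separate $p$ the integral may well be elementary. The prior density $(1+t)^{-2}$ gives
\begin{equation}\label{incbeta}
B_p(x)=x^{1-d_2/2}(1-x)^{-1-d_1/2}\int_0^{1-x}z^{d_1/2}(1-z)^{d_2/2-2}\,dz,
\end{equation}
which is elementary for all integers $d_1,d_2$. The next result says that such expressions must become long.

\begin{corollary}\label{cor}
Let $\pi$ have infinite support. Fix finitely many special functions and an integer $L$. Consider those $p$ for which $B_p(x)$ can be computed from $x$ and real constants by at most $L$ additions, multiplications and evaluations of these functions. These $p$ satisfy $\sum1/p<\infty$, and so have density zero.
\end{corollary}

\begin{proof}
Apart from the values of the constants, there are finitely many such computations. Apply Theorem \ref{thm1} to each.
\end{proof}

The growth of $d_1$ is essential in Theorem \ref{thm1}. If $d_1=1$ and $d_2>1$, the density $\frac12(1+t)^{-3/2}$ gives the closed form $\{x^{(1-d_2)/2}-1\}/\{(d_2-1)(1-x)\}$. The obstruction comes from a growing number of units, as does the inconsistency of (\ref{WS}).

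\section{Model selection consistency}\label{sec3}

We now return to model (\ref{model}) and the question raised in Section \ref{sec1}.

\begin{theorem}\label{thm2}
Fix $r\ge2$. In (a) and (b), suppose that the prior for $\tau$ does not depend on $p$ and that the Bayes factor has a closed form for all large $p$.
\begin{itemize}
\item[(a)] The prior has a smallest support point $\tau_1>0$, and
\begin{equation}\label{region}
h(r,\tau_1)=\frac{(r-1)\tau_1}{(1+r\tau_1)^{(r-1)/r}-1}-1
\end{equation}
is strictly positive. In Scenario 2, $\plim BF_{10}=0$ if $0\le\tau<h(r,\tau_1)$, and $\plim BF_{10}=\infty$ if $\tau>h(r,\tau_1)$. In particular, the Bayes factor is inconsistent.
\item[(b)] For each $p$, the Bayes factor stays bounded as $W_E/W_T\to0$.
\item[(c)] If the prior may depend on $p$, there is a closed-form Bayes factor that is consistent in Scenario 2. The point mass at $r\tau=p^{-1/4}$ gives one.
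\end{itemize}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

It is well known that a prior with no mass near zero produces an inconsistency region; see Berger, Ghosh and Mukhopadhyay (2003) and Lockhart (2019) for known $\sigma^2$. What is new in part (a) is that a closed form forces the prior to be of this kind. Part (b) is the information paradox (Liang et al., 2008). Thus every closed form from a fixed prior violates two of the criteria of Bayarri et al.\ (2012), model selection consistency and information consistency.

Consider the three requirements of a closed form, a prior free of $p$, and consistency in Scenario 2. Part (a) shows that they cannot all hold, but any two can. A fixed point mass meets the first two. The prior density $(1+\tau)^{-2}$ meets the last two (Westfall and G\"onen, 1996). Part (c) meets the first and the third. The suggestion that a closed form costs an inconsistency region is therefore false for unrestricted priors, and true for all priors that do not depend on the number of units.

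\section{Numerical results}\label{sec4}

Table \ref{tab} gives the endpoint (\ref{region}) next to the endpoint $h(r)$ for the Bayes factor (\ref{WS}). The entries are evaluations of these two expressions and involve no simulation.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}\hline\hline
$r$&$h(r,0.1)$&$h(r,0.5)$&$h(r,1)$&$h(r)$\\ \hline
2&0.048&0.207&0.366&1.000\\
5&0.044&0.160&0.253&0.495\\
10&0.039&0.121&0.176&0.292\\ \hline\hline
\end{tabular}
\caption{Upper endpoints of the inconsistency regions in Scenario 2.}\label{tab}
\end{table}

As $\tau_1\to0$ we have $h(r,\tau_1)\sim\tau_1/2$. Adding a small support point to the prior shortens the region as much as one wishes, but by Theorem \ref{thm2} no fixed prior with a closed form removes it.

\section{Concluding remarks}\label{sec5}

A consistent Bayes factor from a fixed prior requires an integral, a formula of growing length, or a function outside the class of Definition \ref{def2}. In practice one further function is enough, namely the incomplete beta function with design-dependent parameters, as in (\ref{incbeta}).

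Our results concern exact formulas and say nothing against approximations. Definition \ref{def2} does not admit trigonometric functions over an unbounded range, or a gamma function whose argument involves the data. Theorem \ref{thm1} also does not cover priors that change with $p$, such as those whose scale is proportional to $n$. A natural next question concerns design-dependent priors that converge weakly to a proper prior. We do not know whether an elementary closed form then forces the limit to have finite support.

\section{Appendix}\label{sec6}

The proof of Theorem \ref{thm1} rests on five lemmas. Lemma \ref{lem1} shows that a prior with a closed form cannot oscillate. Lemma \ref{lem2} extends the formula to a complex sample size and derives algebraic relations. From these, Lemma \ref{lem3} obtains an asymptotic expansion of the prior at zero. Lemma \ref{lem4} shows that the expansion vanishes, and Lemma \ref{lem5} that the prior has no mass near zero.

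We use four standard facts.
\begin{itemize}
\item[(F1)] If $E\subset\R\times\R^d$ is tame, each section $\{t:(t,c)\in E\}$ is a union of at most $K$ points and intervals, with $K$ independent of $c$ (van den Dries, 1998, Chapter 3).
\item[(F2)] If $g\not\equiv0$ is holomorphic and polynomially bounded on $\re s>\sigma_0\ge0$, its real zeros $\sigma>\sigma_0+1$ satisfy $\sum1/\sigma<\infty$. This is the Blaschke condition for the bounded function $g(s)/(1+s)^m$, with $m$ large (Duren, 1970, Chapter 11).
\item[(F3)] If the Laplace transform of a positive measure on a half-line has a finite abscissa of convergence, it is singular at that real point (Landau's theorem; Widder, 1941, Chapter II).
\item[(F4)] In a differential field of characteristic zero, an element is \emph{differentially algebraic} over a differential subfield $\mathbb M$ if it and its derivatives are algebraically dependent over $\mathbb M$. These elements form a differential field $\mathbb D$, and every element differentially algebraic over $\mathbb D$ lies in $\mathbb D$ (Kolchin, 1973, Chapter II).
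\end{itemize}

Put $r=r_1+r_2$, $\theta=r_2/r\in(0,1)$ and $s_p=(d_1+d_2)/2$. The number $\kappa=d_2/2-\theta s_p$ does not depend on $p$. Define
\[
\nu(dt)=(1+t)^\kappa\pi(dt),\qquad w(y,t)=\frac{(1+t)^\theta}{y+t},\qquad \rho(t)=\frac{t}{(1+t)^\theta},
\]
and
\[
H_j(y,s)=\int\Bigl(\frac t{1+t}\Bigr)^jw(y,t)^s\,\nu(dt),\qquad H=H_0 .
\]
Let $s_0=\max\{1,\kappa/(1-\theta)\}$ and $\Pi=\{\re s>s_0\}$. The functions $H_j$ are holomorphic for $\re y>0$ and $s\in\Pi$. After discarding finitely many $p$ we have $s_p\in\Pi$ and
\begin{equation}\label{HB}
H(y,s_p)=y^{-s_p}B_p(1/y),\qquad y>1.
\end{equation}
With $(s)_l=s(s+1)\cdots(s+l-1)$,
\begin{equation}\label{deriv}
\partial_y^lH(y,s)=(-1)^l(s)_l\int(y+t)^{-l}w^s\,d\nu ,
\end{equation}
and for $y\ge1$ the last integral has modulus at most one on $\Pi$. The letter $C$ denotes constants that may change from line to line.

\emph{All five lemmas assume that $B_p$ has a closed form on a set $\cP$ with $\sum_{\cP}1/p=\infty$.}

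\begin{lemma}\label{lem1}
Let $q$ be a continuous tame function on an open interval $I\subset(0,\infty)$. There is a finite set $E$ such that, on each component of $I\setminus E$, the measure $\pi-q\,dt$ is either nonnegative or nonpositive.
\end{lemma}

\begin{proof}
Let $F_p$ have the $F(d_1,d_2)$ distribution, with density $g_p$, and let $T\sim\pi$ be independent of it. Direct calculation shows that $(1+T)F_p-1$ has density
\[
k_p(t)=g_p(1+t)\,B_p\Bigl(\frac{d_2}{d_2+d_1(1+t)}\Bigr).
\]
Since $F_p\to1$ in probability, $k_p\,dt\to\pi$ weakly.

For $p\in\cP$, the function $k_p$ agrees at all but finitely many points with a member of one tame family. By (F1), there are $K$ and points $\inf I=e_0\le e_1(p)\le\dots\le e_K(p)\le e_{K+1}=\sup I$ such that, between consecutive points, either $k_p\ge q$ almost everywhere or $k_p\le q$ almost everywhere. Pass to a subsequence along which these points converge in $[0,\infty]$ and the directions of the inequalities do not change. Let $E$ be the set of limits. Integrating $k_p-q$ against a nonnegative continuous function with compact support in a component of $I\setminus E$, and passing to the limit, proves the claim.
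\end{proof}

\begin{lemma}\label{lem2}
There is an open disc $\Delta\subset\Pi$ with real centre such that the following relations hold for all $y>0$.
\begin{itemize}
\item[(a)] For $s\in\Delta$, $H(\cdot,s)$ satisfies a nontrivial algebraic differential equation in $y$ with constant coefficients.
\item[(b)] For $s\in\Delta$, $P(H,\partial_sH,\dots,\partial_s^mH)=0$, where $P$ is a nonzero polynomial whose coefficients are holomorphic functions of $s$ alone.
\item[(c)] For every integer $j_0\ge0$ there is $k\ge j_0$ such that $H_{j_0},\dots,H_k$ satisfy, for $s\in\Pi$, a nontrivial polynomial relation of degree at most one in each of them. Its coefficients are holomorphic functions of $s\in\Pi$ alone.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial differential system.} By (\ref{HB}), the functions $H(y,s_p)$, $p\in\cP$, are given for $y>1$ by one formula in $y$, with steps $f_i=h_i(u_i)$. Write the equation of $h_i$ as a first-order system $\ell_i(u)\eta'=A_i(u)\eta$. Here $\ell_i\ne0$ is a polynomial, $A_i$ is a polynomial matrix, and the first entry of the vector $\eta$ is $h_i$.

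Choose $y_0>1$ outside a countable set so that, for every $p\in\cP$, the formula is valid near $y_0$, and each $u_i$ is either constant near $y_0$ or satisfies $\ell_i(u_i(y_0))\ne0$. Split $\cP$ according to the set of indices $i$ with constant $u_i$, and keep a part on which $\sum1/p$ diverges. For these indices, treat $f_i$ as a further entry of $c$.

Let $Z\in\C^N$ list $y$, the constants $c$ and, for each remaining $i$, the vector $\eta_i=\eta(u_i)$ and the number $v_i=1/\ell_i(u_i)$. Their derivatives in $y$ are
\[
\partial_yy=1,\qquad \partial_yc=0,\qquad \partial_y\eta_i=v_iA_i(u_i)\eta_i\,\partial_yu_i,\qquad \partial_yv_i=-v_i^2\ell_i'(u_i)\,\partial_yu_i .
\]
By induction, $\partial_yu_i$ is a polynomial in the earlier coordinates. Hence $\partial_yZ=V(Z)$ and $H(y,s_p)=G_0(Z)$, where the polynomial vector field $V$ and the polynomial $G_0$ do not depend on $p$. Put $G_{l+1}=\nabla G_l\cdot V$, so that $\deg G_l\le C(l+1)$.

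\emph{Step 2: interpolation in $s$.} Consider the following equations for $z\in\C^N$:
\begin{equation}\label{system}
z_1=y_0,\qquad v_i\ell_i(u_i)=1\ \mbox{ for all }i,\qquad G_l(z)=\partial_y^lH(y_0,s)\ \mbox{ for all }l\ge0 .
\end{equation}
They have a solution whenever $s=s_p$ with $p\in\cP$. By (\ref{deriv}), their coefficients lie in the ring $\mathcal H$ of polynomially bounded holomorphic functions on $\Pi$. Let $\mathbb F$ be its field of fractions.

If the equations generated the unit ideal of $\mathbb F[z]$, clearing denominators would give a nonzero element of $\mathcal H$ that vanishes at every $s_p$. This contradicts (F2). By the Nullstellensatz, (\ref{system}) has a solution in a finite extension of $\mathbb F$. The minimal polynomial of a primitive element of this extension has a holomorphic root on any disc that avoids a certain discrete set. We obtain a disc $\Delta$ with real centre $s_1$ and a holomorphic solution $z(s)$ of (\ref{system}) on $\Delta$.

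Let $Z(y,s)$ solve $\partial_yZ=V(Z)$ with $Z(y_0,s)=z(s)$. After shrinking $\Delta$, it is holomorphic for $y$ near $y_0$ and $s\in\Delta$. Comparing Taylor series at $y_0$ gives
\begin{equation}\label{HG}
\partial_y^lH(y,s)=G_l(Z(y,s)),\qquad l\ge0 .
\end{equation}
The identity $v_i\ell_i(u_i)=1$ persists in $y$, because $1-v_i\ell_i(u_i)$ satisfies a homogeneous linear differential equation. The relations found below near $y_0$ extend to all $y>0$ by analyticity.

\emph{Step 3: parts (a) and (b).} The $N+1$ polynomials $G_0,\dots,G_N$ in $N$ variables are algebraically dependent, which gives (a).

For (b), work in the field of meromorphic germs at $(y_0,s_1)$ with the derivation $\partial_s$. Let $\mathbb M$ consist of the germs that depend on $s$ alone, and let $\mathbb D$ be as in (F4). It contains $y$ and $c$. Suppose that it contains all coordinates preceding step $i$. Then it contains $u_i$ and $v_i$. Let $U$ be a fundamental matrix of $\ell_iU'=A_iU$ near the nonsingular point $u_i(y_0,s_1)$. The vector $U(u_i)^{-1}\eta_i$ depends on $s$ alone, and
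\[
\partial_s\{U(u_i)\}=v_iA_i(u_i)U(u_i)\,\partial_su_i .
\]
So the entries of $U(u_i)$ generate a differential field of finite transcendence degree over $\mathbb D$. By (F4) they lie in $\mathbb D$, and hence so do the entries of $\eta_i$. By induction, $H\in\mathbb D$. Clearing denominators and shrinking $\Delta$ gives (b).

\emph{Step 4: part (c).} For $0\le j\le k$,
\[
\Bigl(\frac t{1+t}\Bigr)^jw^{rk}=\frac{t^j(1+t)^{r_2k-j}}{(y+t)^{rk}} .
\]
This is a polynomial in $y$ and $1/(y+t)$, of degree at most $rk$ in each. By (\ref{deriv}) and (\ref{HG}), for each $s\in\Delta$ the function $H_j(\cdot,s+rk)$ is a polynomial in $Z(\cdot,s)$ of degree at most $Ck$. The $2^{k-j_0+1}$ products of subsets of $\{H_{j_0},\dots,H_k\}$ therefore lie in a space of dimension at most $(Ck^2+1)^N$.

For large $k$ these products are linearly dependent as functions of $y$, at every point of $\Delta+rk$. The matrix of their Taylor coefficients at $y_0$ has entries holomorphic on $\Pi$. Its maximal minors vanish on $\Delta+rk$, and hence on $\Pi$. It thus has a nonzero null vector with entries holomorphic on $\Pi$, which is the required relation.
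\end{proof}

\begin{lemma}\label{lem3}
There are a set $\cB\subset(0,\infty)$, with $\cB+1\subset\cB$ and with finitely many elements below any bound, and polynomials $f_\beta$, $\beta\in\cB$, such that for every $K>0$
\begin{equation}\label{expansion}
\int_{(0,1)}t^{-K}\,\Bigl|\nu(dt)-\sum_{\beta\le K}t^{\beta-1}f_\beta(\log t)\,dt\Bigr|<\infty .
\end{equation}
\end{lemma}

\begin{proof}
The function $M(s)=\int_{(0,1)}\rho^{-s}d\nu$ is holomorphic and bounded for $\re s<0$. We first show that it extends meromorphically to $\C$. If not, let $\re s<\sigma$, with $0\le\sigma<\infty$, be the largest half-plane to which it does.

Fix an integer $j_0>s_0$. For $j\ge j_0$ and $s_0<\re s<j_0$, dominated convergence gives
\[
m_j(s):=\lim_{y\downarrow0}H_j(y,s)=\int\Bigl(\frac t{1+t}\Bigr)^j\rho^{-s}\,d\nu .
\]
The function $\rho$ is analytic and increasing, with $\rho'(0)=1$. So for any $L>j$ we can write $\{t/(1+t)\}^j=\rho^j+\sum_{j<i<L}b_i\rho^i+O(\rho^L)$ on $(0,1)$. Taking $L>\sigma+j+1$ shows that
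\begin{equation}\label{shift}
m_j(s)-M(s-j)\ \mbox{ extends meromorphically to }\ s_0<\re s<\sigma+j+1 .
\end{equation}
In particular, $m_j$ extends meromorphically to $s_0<\re s<\sigma+j$.

Letting $y\downarrow0$ in Lemma \ref{lem2}(c) gives a nontrivial relation among $m_{j_0},\dots,m_k$, of degree at most one in each, with coefficients holomorphic on $\Pi$. Choose $j$ as large as possible such that a relation of this kind holds among $m_j,\dots,m_k$. Write it as
\[
m_j\,P_1(m_{j+1},\dots,m_k)+P_0(m_{j+1},\dots,m_k)=0 .
\]
If the factor multiplying $m_j$ vanished identically, then $P_1$ or $P_0$ would contradict the choice of $j$. Hence $m_j=-P_0/P_1$ extends meromorphically to $s_0<\re s<\sigma+j+1$. By (\ref{shift}), $M$ extends to $\re s<\sigma+1$, a contradiction.

Thus $M$ is meromorphic on $\C$, and its real poles are positive. For each real pole $\beta$, choose the real polynomial $R_\beta$ for which $\int_0^1\rho^{\beta-s-1}R_\beta(\log\rho)\rho'\,dt$ has the same principal part at $\beta$ as $M$. This is possible because the integral of $\rho^{\beta-s-1}(-\log\rho)^i\rho'$ is $i!/(\beta-s)^{i+1}$ plus an entire function. Put
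\[
q_K=\rho'\sum_{\beta\le K}\rho^{\beta-1}R_\beta(\log\rho).
\]
By Lemma \ref{lem1}, applied to $(1+t)^{-\kappa}q_K$, the measure $\nu-q_K\,dt$ has constant sign on some interval $(0,\delta)$. The integral of $\rho^{-s}$ against it over $(0,\delta)$ is a Laplace transform in the variable $-\log\rho$, and its continuation has no singularity on $(-\infty,K]$. By (F3), it converges at $s=K$.

Finally, expand each term of $q_K$ in powers of $t$ and $\log t$. Terms $t^{\beta-1}(\log t)^i$ with $\beta>K$ are integrable against $t^{-K}$, and the coefficients of the others do not depend on $K$. This gives (\ref{expansion}).
\end{proof}

The next proof uses a recursion for the coefficients of a series solution of an algebraic differential equation. The idea goes back to Hurwitz (1889).

\begin{lemma}\label{lem4}
All the polynomials $f_\beta$ in Lemma \ref{lem3} are zero.
\end{lemma}

\begin{proof}
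Suppose that $f_{\beta_0}\ne0$.

\emph{Step 1: expansion of $H$.} Let $X$ be an indeterminate, and define polynomials $g_{\beta,i}(s)$ by the formal identity
\begin{equation}\label{gdef}
(1+t)^{\theta s}\sum_\beta t^\beta f_\beta(X)=\sum_\beta t^\beta\sum_ig_{\beta,i}(s)X^i .
\end{equation}
Choose a real $s_*\in\Delta$ outside the rational span of $\cB\cup\{1\}$. Put $\mathrm B(\gamma,s)=\Gamma(\gamma)\Gamma(s-\gamma)/\Gamma(s)$. For $0<y<1$, $\re\gamma>0$ and $s-\gamma\notin\mathbb Z$,
\[
\int_0^1t^{\gamma-1}(y+t)^{-s}dt=y^{\gamma-s}\,\mathrm B(\gamma,s)+\sum_{k\ge0}\binom{-s}{k}\frac{y^k}{\gamma-s-k}.
\]
For $\re s>\re\gamma$ this follows by writing $\int_0^1=\int_0^\infty-\int_1^\infty$, and in general by continuation. Differentiation in $\gamma$ gives the corresponding formulas with powers of $\log t$.

By (\ref{expansion}), $(1+t)^{\theta s}\nu(dt)$ is the sum of the terms $g_{\beta,i}(s)t^{\beta-1}(\log t)^i\,dt$ on $(0,1)$ with $\beta\le K$, and of a remainder that integrates $t^{-K}$ near zero. If $L+\re s\le K$, the remainder contributes to $H$ a polynomial in $y$ plus $O(y^L)$. Therefore, as $y\downarrow0$, $H$ has an asymptotic expansion $A_0+YA$. Here $Y=y^{-s}$, $X=\log y$, $A_0$ is a power series in $y$ with coefficients holomorphic at $s_*$, and
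\begin{equation}\label{Qdef}
A=\sum_{\beta\in\cB}y^\beta Q_\beta(X,s),\qquad Q_\beta(X,s)=\sum_ig_{\beta,i}(s)\,(X+\partial_\gamma)^i\,\mathrm B(\gamma,s)\Big|_{\gamma=\beta}.
\end{equation}
Each truncation is valid uniformly on a complex neighbourhood of $s_*$. By Cauchy's formula the expansion may be differentiated in $s$.

\emph{Step 2: $A$ satisfies a differential equation in $s$.} Substitute the expansion into Lemma \ref{lem2}(b). The result is a sum of terms $y^\lambda Y^iX^l$, where $i$ is bounded and $\lambda$ lies in the additive semigroup generated by $\cB\cup\{0,1\}$. By the choice of $s_*$, distinct pairs $(\lambda,i)$ have distinct exponents $\lambda-is_*$. Considering the dominant term for real $s$ near $s_*$ shows that every coefficient vanishes.

So $A_0+YA$ is differentially algebraic over the field $\mathbb M$ of meromorphic germs at $s_*$, when $y,X,Y$ are treated as indeterminates with $\partial_sy=\partial_sX=0$ and $\partial_sY=-XY$. These formal series form an integral domain. The substitution $Y\mapsto2Y$ commutes with $\partial_s$, so $A_0+2YA$ is differentially algebraic too. So is $Y$, since $\partial_s(\partial_sY/Y)=0$. By (F4), $A$ is differentially algebraic over $\mathbb M$.

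Let $\mathcal E$ be the ring of meromorphic functions on $\C$ that are holomorphic and polynomially bounded on some right half-plane. It is closed under differentiation. It contains the coefficients of every $Q_\beta$, because $\mathrm B(\gamma,s)=\int_0^1u^{\gamma-1}(1-u)^{s-\gamma-1}du$ for large $\re s$. The coefficients of a differential equation for $A$ solve a homogeneous linear system over $\mathcal E$, so they may be chosen in $\mathcal E$. Let $P(A,\partial_sA,\dots,\partial_s^mA)=0$ be such an equation, with $P\ne0$ of least total degree. We abbreviate its left side to $P[A]$.

\emph{Step 3: the poles of the $Q_\beta$ are sparse.} Let $P_j$ be the derivative of $P$ with respect to the argument $\partial_s^jA$. By minimality, the series $P_j[A]$ are not all zero. Let $e$ be the least exponent of $y$ occurring in them, let $l_j(X,s)$ be the coefficient of $y^e$ in $P_j[A]$, and let $J$ be the largest index with $l_J\ne0$.

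Split $A=A_{<\beta}+A_{\ge\beta}$ according to the exponent of $y$. By Taylor's formula,
\[
0=P[A_{<\beta}]+\sum_jP_j[A]\,\partial_s^jA_{\ge\beta}+(\mbox{terms with exponent at least }2\beta).
\]
For $\beta>e$, the coefficient of $y^{\beta+e}$ gives
\begin{equation}\label{recursion}
\sum_{j\le J}l_j\,\partial_s^jQ_\beta=-[y^{\beta+e}]\,P[A_{<\beta}] .
\end{equation}
Take a right half-plane on which the coefficients of $P$, of the $l_j$, and of the $Q_\beta$ with $\beta\le e$ are holomorphic and polynomially bounded. Call a point $\sigma$ in it \emph{good} if $l_J(X,\sigma)$ is not the zero polynomial.

Every $Q_\beta$ is holomorphic at a good point $\sigma$. Otherwise take the least $\beta$ for which $Q_\beta$ has a pole there, of order $d\ge1$. The left side of (\ref{recursion}) then has a pole of order exactly $d+J$, while the right side is holomorphic. By (F2), applied to a nonzero coefficient of $l_J$, the progression $\beta_0,\beta_0+1,\beta_0+2,\dots$ contains two consecutive good points.

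\emph{Step 4: the poles cannot all cancel.} Let $\sigma$ be a good point of this progression, and let $\beta=\sigma+k$ with $k\ge0$ an integer. Near $(\gamma,s)=(\beta,\sigma)$,
\[
\mathrm B(\gamma,s)=\frac{(-1)^k(s)_k}{k!\,(s-\gamma+k)}+\mbox{a holomorphic function}.
\]
Since $Q_\beta(0,s)$ is holomorphic at $\sigma$ and $(\sigma)_k\neq0$, (\ref{Qdef}) shows that $\sum_ii!\,g_{\beta,i}(s)(s-\sigma)^{-i-1}$ is holomorphic at $\sigma$. Multiplying by $e^{X(s-\sigma)}$ and taking the residue gives
\begin{equation}\label{residue}
\sum_i(X+\partial_s)^ig_{\beta,i}(s)\Big|_{s=\sigma}=0 .
\end{equation}
Now define the nonzero formal Laurent series
\[
F(t)=\sum_{\beta'\in\cB\cap(\beta_0+\mathbb Z)}t^{\beta'-\beta_0}f_{\beta'}\bigl(X+\theta\log(1+t)\bigr),
\]
whose coefficients lie in $\C[X]$. By (\ref{gdef}), the left side of (\ref{residue}) is the coefficient of $t^{\beta-\beta_0}$ in $(1+t)^{\theta\sigma}F(t)$. As $k$ is arbitrary, this series is a Laurent polynomial.

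Apply this to two consecutive good points and divide. It follows that $(1+t)^\theta$ is a rational function of $t$ over $\C(X)$. Its order at $t=-1$ would be $\theta$, which is not an integer. This is a contradiction.
\end{proof}

It remains to treat priors that vanish faster than every power at zero, such as the inverse gamma. In the next proof, Case 1 adapts the method of Bender (1975) for coefficients of divergent series. Case 2 belongs to the theory of Gevrey orders of formal solutions (see Malgrange, 1989), and we prove what we need directly.

\begin{lemma}\label{lem5}
The point $0$ is not in the support of $\pi$.
\end{lemma}

\begin{proof}
Suppose that it is. By Lemmas \ref{lem3} and \ref{lem4}, $\nu$ integrates every negative power of $t$ near zero. Fix a real $s\in\Delta$ at which the polynomial in Lemma \ref{lem2}(b) is nonzero, and put
\[
\omega_\xi=\int t^{-\xi}\rho^{-s}d\nu\quad(\xi\ge0),\qquad \chi_k=\frac{(s)_k}{k!}\asymp(k+1)^{s-1}.
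\]
The function $\log\omega_\xi$ is convex. Since $0$ is in the support, $\omega_k^{1/k}\to\infty$.

Each $\partial_s^jH(\cdot,s)$ is smooth on $[0,\infty)$. Let $\phi_j=\sum_k\phi_{j,k}z^k$ be its Taylor series at zero in the variable $z=-y$, so that $\phi_{j,k}=\partial_s^j(\chi_k\omega_k)$. The relations in Lemma \ref{lem2}(a) and (b) pass to these formal series.

Let $E_k$ denote expectation under $t^{-k}\rho^{-s}\nu(dt)/\omega_k$. The region $t\ge1/2$ contributes a geometrically small amount to $E_k|\log\rho|^i$, and $-\log\rho\ge\log2$ elsewhere. Also $\partial_s^i\chi_k\sim\chi_k(\log k)^i$. Leibniz's rule gives
\[
\phi_{j,k}\sim\chi_k\,\omega_k\,E_k\{(\log k+|\log\rho|)^j\}\qquad(k\to\infty).
\]
Since $|\log\rho|^j\le Ct^{-1/2}$ on $(0,1)$, for each fixed $j$ we obtain
\begin{gather}
\phi_{j,k}\ge\tfrac12\chi_k\omega_k\ \mbox{ for large }k,\qquad \phi_{j,k}=o(\phi_{j+1,k}),\label{low}\\
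|\phi_{j,k}|\le C\chi_k\{\log(k+2)\}^j\,\omega_{k+1/2}\ \mbox{ for all }k.\label{up}
\end{gather}

\emph{Case 1: for some $\delta>0$, $\omega_k\ge k^\delta\omega_{k-1}$ for infinitely many $k$.} Let $k\to\infty$ through these values. By convexity,
\begin{equation}\label{slope}
\omega_\xi\le k^{-\delta(\xi'-\xi)}\omega_{\xi'}\qquad(k\le\xi\le\xi').
\end{equation}
Let $P\ne0$ be a complex polynomial of least total degree with $P(\phi_0,\dots,\phi_m)=0$. The series $(\partial P/\partial\phi_j)(\phi_0,\dots,\phi_m)=\sum_iA_{j,i}z^i$ are not all zero. Let $e$ be the least $i$ for which some $A_{j,i}\ne0$, and let $J$ be the largest $j$ with $A_{j,e}\ne0$.

Fix an integer $L>e$ and put $K=k+L$, where $k>L$. The coefficient of $z^K$ in $P(\phi_0,\dots,\phi_m)$ is a linear combination of products $\phi_{j_1,k_1}\cdots\phi_{j_d,k_d}$ with $k_1+\dots+k_d=K$. At most one $k_l$ exceeds $k$. The products in which one does add up to $\sum_j\sum_{e\le i<L}A_{j,i}\phi_{j,K-i}$.

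In any other product, $(k_1,\dots,k_d)$ is majorized by $(k,L,0,\dots,0)$. Convexity then gives $\prod_l\omega_{k_l+1/2}\le\omega_{k+1/2}\,\omega_{L+1/2}\,\omega_{1/2}^{d-2}$. By (\ref{up}),
\begin{equation}\label{bender}
0=\sum_j\sum_{e\le i<L}A_{j,i}\phi_{j,K-i}+O(k^{C_0}\omega_{k+1/2}),
\end{equation}
where the exponent $C_0$ does not depend on $L$.

By (\ref{low}), the term $A_{J,e}\phi_{J,K-e}$ has modulus at least a positive constant times $k^{s-1}\omega_{K-e}$, and the other terms with $i=e$ are negligible relative to it. By (\ref{up}) and (\ref{slope}), the terms with $i>e$ are $O(k^{s-1-\delta/2}(\log k)^m\omega_{K-e})$, and the remainder is $O(k^{C_0-\delta(L-e-1/2)}\omega_{K-e})$. For large $L$ these are negligible too, which contradicts (\ref{bender}).

\emph{Case 2: for every $\delta>0$, $\omega_k<k^\delta\omega_{k-1}$ for all large $k$.} Then the positive numbers $c_k=\phi_{0,k}=\chi_k\omega_k$ satisfy
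\begin{equation}\label{slow}
c_k\le C_\delta k^\delta c_{k-1}\qquad(k\ge1,\ \delta>0).
\end{equation}
We show that $\phi_0$ has a positive radius of convergence, which contradicts $\omega_k^{1/k}\to\infty$.

Put $\psi_j=(z\,d/dz)^j\phi_0$. By Lemma \ref{lem2}(a), there is a nontrivial polynomial relation among $z,\psi_0,\dots,\psi_m$ for some $m$. Choose one with least $m$, and then with least degree in $\psi_m$. Applying $z\,d/dz$ gives $S\psi_{m+1}=R$, where $S$ and $R$ are polynomials in $z,\psi_0,\dots,\psi_m$. By minimality $S$ is a nonzero series, say with leading term $az^e$.

For $\epsilon>0$, define the submultiplicative seminorms $\|\sum_k g_kz^k\|_v=\sum_{k\le v}|g_k|\epsilon^k$. Let
\[
K=2e+4,\qquad T_v=\sum_{K\le k\le v}k^mc_k\epsilon^k .
\]
We prove by induction that $T_v\le\epsilon^{e+1}$ for all $v$, provided that $\epsilon$ is small. The constants below depend on neither $v$ nor $\epsilon$.

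We have $T_{K-1}=0$. Let $v\ge K$ and suppose that $T_{v-1}\le\epsilon^{e+1}$. Each of $\psi_0,\dots,\psi_m$ is then a fixed polynomial plus a series of order at least $K$ whose seminorm $\|\cdot\|_{v-1}$ is at most $\epsilon^{e+1}$. Hence $\|R\|_{v-1}\le C$, and $S=az^e(1+U)$ with $\|U\|_{v-1-e}\le C\epsilon\le1/2$. Dividing $R$ by $S$ gives
\begin{equation}\label{gain}
\sum_{k\le v-1-e}k^{m+1}c_k\epsilon^k=\|\psi_{m+1}\|_{v-1-e}\le C\epsilon^{-e}.
\end{equation}
For $k\ge K$ put $k'=k-1-e\ge k/2$. Using (\ref{slow}) with $\delta=1/(2e+2)$,
\[
k^mc_k\epsilon^k\le C\epsilon^{e+1}k^{-1/2}\,(k')^{m+1}c_{k'}\epsilon^{k'} .
\]
By (\ref{gain}), the terms of $T_v$ with $k>\epsilon^{-2e-2}$ add up to at most $C\epsilon^{e+2}$. For $k\le\epsilon^{-2e-2}$, use (\ref{slow}) with $\delta=1/(8e+8)$ to get $c_k\le c_0(C_\delta\epsilon^{-1/4})^k\le c_0\epsilon^{-k/2}$. These terms add up to at most $C\epsilon^{K/2}=C\epsilon^{e+2}$. Thus $T_v\le C\epsilon^{e+2}\le\epsilon^{e+1}$ for small $\epsilon$, which completes the induction.
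\end{proof}

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
If $\pi$ has finite support, (\ref{BF}) is a fixed finite sum of powers, and so is a closed form.

Conversely, suppose that there is a closed form, and let $\mathcal S\subset[0,\infty)$ be the support of $\pi$. Apply Lemma \ref{lem1} with $q=1$ and $I=(0,\infty)$. An open interval on which $\pi\ge dt$ lies in $\mathcal S$, and one on which $\pi\le dt$ contains no atom. Neither contains an isolated point of $\mathcal S$, so $\mathcal S$ has finitely many isolated points.

Suppose that $\mathcal S$ is infinite. It then has a smallest non-isolated point $t_0\ge0$. The restriction of $\pi$ to $(0,t_0]$ has finite support, and $t_0$ is in the support of its restriction to $(t_0,\infty)$. Subtracting finitely many powers from $B_p$ and normalizing, we see that the conditional distribution of $t$ given $t>t_0$ has a closed form on $\cP$.

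Define $t'$ and $x'$ by
\[
1+t=(1+t_0)(1+t'),\qquad x'=\frac{(1+t_0)x}{1+t_0x}.
\]
Then $1+tx=(1+t_0x)(1+t'x')$, and $x\mapsto x'$ is a linear fractional bijection of $(0,1)$. So the conditional distribution of $t'$ also has a closed form on $\cP$. It is a probability measure on $(0,\infty)$ with $0$ in its support, which contradicts Lemma \ref{lem5}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
Here $\theta=(r-1)/r$. The variables $W_E/\sigma^2$ and $(W_T-W_E)/\{\sigma^2(1+r\tau)\}$ are chi-square with $n-p$ and $p-1$ degrees of freedom. Hence
\[
x=W_E/W_T=\theta/(1+\tau)+O_P(p^{-1/2}).
\]

(a) By Theorem \ref{thm1}, $\pi$ is supported on points $r\tau_1=t_1<\dots<t_m$. Therefore
\[
\plim_{p\to\infty}\frac{\log BF_{10}}{s_p}=\max_i\Bigl\{\theta\log(1+t_i)-\log\Bigl(1+\frac{\theta t_i}{1+\tau}\Bigr)\Bigr\}.
\]
The $i$th term has the sign of $1+\tau-\theta t_i/\{(1+t_i)^\theta-1\}$. By strict concavity of $(1+t)^\theta$, the function $\theta t/\{(1+t)^\theta-1\}$ is increasing and exceeds one. So $h(r,\tau_1)>0$, and the maximum has the sign of $\tau-h(r,\tau_1)$.

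(b) For all $x$ we have $B_p(x)\le(1+t_m)^{(n-p)/2}$.

(c) With $t=p^{-1/4}$, the Bayes factor $(1+t)^{(n-p)/2}(1+tx)^{-(n-1)/2}$ is a closed form, and
\[
\frac{\log BF_{10}}{s_p}=t(\theta-x)-\frac{t^2}2(\theta-x^2)+O(p^{-3/4}).
\]
Under $M_0$ the right side is $-\frac12\theta(1-\theta)p^{-1/2}\{1+o_P(1)\}$. For $\tau>0$ it is $\theta\tau(1+\tau)^{-1}p^{-1/4}\{1+o_P(1)\}$. Since $s_p\sim rp/2$, the Bayes factor is consistent. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Arreche, C. E. (2013). A Galois-theoretic proof of the differential transcendence of the incomplete Gamma function. arXiv:1304.1917.
\item Bayarri, M. J., Berger, J. O., Forte, A. and Garc\'ia-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. \emph{Ann. Statist.} 40, 1550--1577.
\item Bender, E. A. (1975). An asymptotic expansion for the coefficients of some formal power series. \emph{J. London Math. Soc.} (2) 9, 451--458.
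\item Berger, J. O., Ghosh, J. K. and Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors as model dimension grows. \emph{J. Statist. Plann. Inference} 112, 241--258.
\item van den Dries, L. (1986). A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15, 189--193.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Duren, P. L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.
\item Faulkenberry, T. J. (2021). The Pearson Bayes factor: an analytic formula for computing evidential value from minimal summary statistics. \emph{Biometrical Letters}; arXiv:2011.09549.
\item Garc\'ia-Donato, G. and Sun, D. (2007). Objective priors for hypothesis testing in one-way random effects models. \emph{Canad. J. Statist.} 35, 303--320.
\item Hurwitz, A. (1889). Sur le d\'eveloppement des fonctions satisfaisant \`a une \'equation diff\'erentielle alg\'ebrique. \emph{Ann. Sci. \'Ecole Norm. Sup.} (3) 6, 327--332.
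\item Johnson, J., Reinhart, G. and Rubel, L. (1995). Some counterexamples to separation of variables. \emph{J. Differential Equations} 121, 42--66.
\item Kang, S., Wang, M. and Lu, T. (2015). On the consistency of the objective Bayes factor for the integral priors in the one-way random effects model. \emph{Statist. Probab. Lett.} 103, 17--23.
\item Kolchin, E. R. (1973). \emph{Differential Algebra and Algebraic Groups}. Academic Press.
\item Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{J. Amer. Statist. Assoc.} 103, 410--423.
\item Lockhart, R. A. (2019). Bayes factors with (overly) informative priors. arXiv:1907.02473.
\item Malgrange, B. (1989). Sur le th\'eor\`eme de Maillet. \emph{Asymptotic Anal.} 2, 1--4.
\item Maruyama, Y. (2009). A Bayes factor with reasonable model selection consistency for ANOVA model. arXiv:0906.4329.
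\item Maruyama, Y. and George, E. I. (2011). Fully Bayes factors with a generalized $g$-prior. \emph{Ann. Statist.} 39, 2740--2765.
\item Moreno, E., Gir\'on, F. J. and Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. \emph{Ann. Statist.} 38, 1937--1952.
\item Rouder, J. N., Morey, R. D., Speckman, P. L. and Province, J. M. (2012). Default Bayes factors for ANOVA designs. \emph{J. Math. Psych.} 56, 356--374.
\item Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 189--211.
\item Wang, M. and Maruyama, Y. (2016). Consistency of Bayes factor for nonnested model selection when the model dimension grows. \emph{Bernoulli} 22, 2080--2100.
\item Wang, M. and Sun, X. (2012). Bayes factor consistency for unbalanced ANOVA models. arXiv:1204.1567.
\item Wang, M. and Sun, X. (2013). Bayes factor consistency for one-way random effects model. arXiv:1302.6320.
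\item Westfall, P. and G\"onen, M. (1996). Asymptotic properties of ANOVA Bayes factors. \emph{Comm. Statist. Theory Methods} 25, 3101--3123.
\item Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\end{list}}

\end{document}
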